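# The Price of Tuning Online Set Cover: Tight Regret, Sample and Time Bounds for a One-Parameter Policy Class

Claude

*Autonomous unpublished manuscript*

## Abstract

Data-driven design of competitive algorithms fixes a class of policies with worst-case guarantees and learns the best member from past inputs. Zeynali, Sun, Hajiesmaili and Wierman proposed such a class for online set cover, indexed by the rate $\theta$ of a multiplicative update, and left open whether it can be learned with sublinear regret. We determine the cost of learning it.

We construct instances with $m$ sets and $n=m$ elements, for $m$ a large power of two, on which the algorithm decodes $\Omega(\log^2 m)$ bits from $\theta$ and evaluates a prescribed Boolean circuit on them. The output decides whether the cost is $O(1)$ or $\Omega(H)$ times the optimum, where $H=\log m\log n$.

For a greedy implementation of the algorithm's selection step, and any fixed range of rates containing $[2,3]$, this gives three tight bounds. The minimax regret over $M$ rounds is $\Theta(H\min\{M,\sqrt M\log m\})$. Coming within a factor two of the best rate takes $\Theta(H\log^2m)$ samples. Under the Exponential Time Hypothesis, even an $o(H)$-approximation of the best rate's cost on one instance takes time $m^{\Theta(\log m)}$. For the algorithm as defined by Alon et al., the last two lower bounds hold for every implementation of the selection step.

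## 1 Introduction

Online algorithms that are optimized for the worst case often have a free parameter that matters on typical inputs. Zeynali et al. [1] proposed to exploit this in two steps. First, identify the parameter values whose competitive guarantee is within a factor $\phi$ of a baseline, called the $\phi$-degraded policy class. Second, learn a good value in that class from data. For online set cover, their parameter is the rate $\theta$ at which the algorithm of Alon et al. [2] multiplies its weights.

The second step was left unresolved for set cover. The cost is a discontinuous function of $\theta$, and learning discontinuous functions of one variable can force linear regret [3, 4]. The authors of [1] suggest discretizing the parameter, or verifying the dispersion condition of [5]. It was not known how fine a discretization must be, whether any assumption on the inputs is needed, or whether the best parameter can be found efficiently.

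This paper answers these questions by showing that the single number $\theta$ behaves like a string of $\Theta(\log^2m)$ bits. An instance can read all of these bits and compute with them.

**Summary of contributions.** Our main result, Theorem 4.1, turns any small Boolean circuit into a set cover instance. Rates that encode an accepted string are constant-competitive on it. Rates that encode a rejected string attain the order of the worst-case guarantee. The construction applies already at $\phi=1$, where no degradation is allowed.

Section 5 derives lower bounds on grid size, regret, samples and running time, and matches each of them for a greedy implementation. In particular, sublinear regret needs no dispersion, but a grid needs $m^{\Omega(\log m)}$ points. Under the Exponential Time Hypothesis (ETH) [6], no other tuning method runs in time $m^{o(\log m)}$.

The closest computational result we know is by Sharma [7], who proves NP-hardness of exact optimization over one parameter for linkage clustering and gradient descent. Our problem is solvable in quasi-polynomial time, and its hardness gap has the order of the entire competitive ratio. Appendix A discusses other related work.

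## 2 The Online Set Cover Problem

An indexed family of $m$ sets over $n$ elements is known in advance, and equal sets are allowed. Some of the elements arrive one at a time, and each must be covered on arrival. The cost is the number of selected sets. Logarithms are to base two. Throughout, $m$ and $n$ are large and polynomially related, and
$$H=\log m\log n .$$

### 2.1 The Policy Class

Each set $s$ has a weight $w_s$. An element $i$ has weight $w_i=\sum_{s\in\mathcal S_i}w_s$, where $\mathcal S_i$ is the family of sets containing $i$. The potential is $\Phi=\sum_{j\text{ uncovered}}n^{2w_j}$.

> **Algorithm 1: OSC-Alg($\theta$)** [1, 2]
> 1. Set $w_s=1/(\theta m)$ for every set $s$.
> 2. When $i$ arrives, do nothing if $w_i\ge1$.
> 3. Otherwise *augment*: find the least $k$ with $\theta^kw_i>1$, and multiply $w_s$ by $\theta^k$ for all $s\in\mathcal S_i$.
> 4. Select at most $2\theta\log n$ sets of $\mathcal S_i$ so that $\Phi$ is no larger than before Line 3.

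We assume that every element lies in at most $m/2$ sets, which can be arranged by adding empty sets. Then $\Phi<n^2$ at all times, so every element of weight at least one is covered.

Let $r(I,\theta)$ be the algorithm's cost on instance $I$ divided by the optimal cost $\mathsf{OPT}$. The analysis in [1, 2] gives $r(I,\theta)\le2\theta\log n\,(2+\log m/\log\theta)$. The degradation factor of [1] is the ratio of this bound to its value at $\theta=2$:
$$\mathtt{DF}(\theta)=\frac{\theta\,(2+\log m/\log\theta)}{2(2+\log m)} .$$

We fix constants $1<\theta_1\le2$ and $\theta_2\ge3$ and consider any class $\mathcal P$ with
$$[2,3]\subseteq\mathcal P\subseteq[\theta_1,\theta_2].$$
Hidden constants may depend on $\theta_1$ and $\theta_2$. In particular, $r=O(H)$ on $\mathcal P$.

For every fixed $\phi\ge1$, the $\phi$-degraded class $\{\theta:\mathtt{DF}(\theta)\le\phi\}$ has this form. It stays away from $1$ and $\infty$ because $\mathtt{DF}(\theta)\ge\theta/(4\log\theta)$. Moreover, $\mathtt{DF}(\theta)\le1$ is equivalent to $2(\theta-2)\le(2-\theta/\log\theta)\log m$. On $[2,3]$, concavity gives $2-\theta/\log\theta\ge(\theta-2)/10$, so the inequality holds once $m\ge2^{20}$.

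### 2.2 Implementations

Two details of the algorithm need to be fixed.

The first is Line 2. The *weight test* $w_i\ge1$ is the one in [2] and in the pseudocode of [1]. The prose of [1] describes a *coverage test*, which skips $i$ whenever it is already covered. The bound on $r$ holds for both tests, and we treat both.

The second is Line 4. Any way of carrying it out is a *valid rule*. For an uncovered element $j$, let $p_j$ be its term in $\Phi$ before Line 3, and let $\Delta_j$ be the increase of that term. Validity means that the $\Delta_j$ of the elements left uncovered sum to at most the $p_j$ of the newly covered ones.

Our upper bounds use the following *rounded greedy rule*. Let $\bar\theta=\lfloor m\theta\rfloor/m$. Every weight has the form $\theta^{e-1}/m$ with $e$ an integer. Keeping these exponents and replacing $\theta$ by $\bar\theta$, compute rational estimates $\bar p_j,\bar\Delta_j$ to relative precision $1/m$. Repeatedly select the set of $\mathcal S_i$ whose uncovered elements have the largest total $\bar p_j+\bar\Delta_j$, breaking ties by index, until
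$$1.1\sum_{j\text{ still uncovered}}\bar\Delta_j\ \le\sum_{j\text{ newly covered}}\bar p_j. \tag{1}$$
If this takes more than $T=\lfloor2\bar\theta\log n\rfloor$ sets, discard them and satisfy (1) by the method of conditional expectations instead.

**Lemma 2.1.** *The rounded greedy rule is valid and runs in polynomial time. With either test, $[\theta_1,\theta_2]$ splits into $m^{O(\log m)}$ points and intervals, independent of the instance, on each of which the algorithm makes identical selections.*

The proof is in Appendix C.

## 3 Warm-up: An Arrival Subtracts

Call $x(s)=-\log w_s$ the *level* of a set. Suppose that an element of weight below one arrives and lies in just two sets, $s$ and $g$. The augmentation raises the heavier set to a weight of about one and multiplies the other by the same factor. Therefore
$$x(g)\ \longleftarrow\ (x(g)-x(s))^+\pm O(1).$$
Similarly, an element lying in $2^K$ untouched sets puts all of them at level $K\pm O(1)$.

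The weights thus form a machine that can load constants and subtract. This suffices to evaluate circuits for every $\theta$, provided that the signals are much larger than the rounding errors.

When $\theta$ is slightly above $2$, the errors can be controlled exactly. The comparisons in Line 3 then evaluate polynomials in $\theta$ with $\Theta(\log m)$ coefficients of $\Theta(\log m)$ bits each. Choosing each polynomial according to earlier outcomes gives a binary search on $\theta$ with $\Theta(\log^2m)$ steps.

## 4 Programming the Policy Class

**Theorem 4.1.** *There is a constant $c>0$ such that the following holds whenever $m=n$ is a large power of two. There are an integer $D\ge c\log^2m$, a map $\beta:[\theta_1,\theta_2]\to\{0,1\}^D$, and rates $\theta_u\in(2,3)$ with $\beta(\theta_u)=u$ for all $u\in\{0,1\}^D$.*

*Given a Boolean circuit with $D$ inputs and at most $m^c$ gates and outputs, one can construct in time $\mathrm{poly}(m)$ one set system, and one arrival sequence $I_C$ for each output $C$, with these properties.*

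*(i) With the weight test and any valid rule,*
$$C(u)=1\ \Rightarrow\ r(I_C,\theta_u)\le4,\qquad C(\beta(\theta))=0\ \Rightarrow\ r(I_C,\theta)\ge cH .$$

*(ii) With the rounded greedy rule and either test, there are numbers $r_0=1+o(1)$ and $r_1\ge cH$, common to all outputs, such that $r(I_C,\theta)\ge r_0$ for all $\theta\in[\theta_1,\theta_2]$, and*
$$C(u)=1\ \Rightarrow\ r(I_C,\theta_u)=r_0,\qquad C(\beta(\theta))=0\ \Rightarrow\ r(I_C,\theta)=r_1 .$$

The proof is in Appendix B. A decoder extracts the bits of $\theta$, and the machine of Section 3 evaluates the circuit. Its output controls many disjoint blocks, each of which can be covered by one set. Acceptance raises the weight of that set above one in a single step. Rejection leaves it negligible, and the algorithm then pays $\Omega(\log n)$ in each of $\Omega(\log m)$ augmentations.

The rejection guarantee holds for every rate in the class, including those for which the decoder's arithmetic is inexact. A learner therefore cannot escape by moving away from $\theta=2$.

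## 5 Data-driven Algorithm Selection

In this section, the lower bounds are for $m=n$ a large power of two, and the upper bounds are for the rounded greedy rule with either test. The lower bounds in Corollary 5.1 and Theorems 5.3 and 5.4 hold for every implementation covered by Theorem 4.1. Proofs are in Appendix D.

We begin with discretization.

**Corollary 5.1.** *Suppose that $\Gamma\subseteq\mathcal P$ contains, for every instance, a rate whose cost is within a factor $o(H)$ of the best in $\mathcal P$. Then $|\Gamma|\ge m^{\Omega(\log m)}$. For the rounded greedy rule, some set of $m^{O(\log m)}$ rates contains a best rate for every instance.*

Next consider the online learning problem of [1]. In each of $M$ rounds, the learner picks $\theta_t\in\mathcal P$ and then sees an instance $I_t$. The instances do not depend on the learner's random choices. The regret is
$$\mathbb E\Big[\sum_{t\le M}r(I_t,\theta_t)-\min_{\theta\in\mathcal P}\sum_{t\le M}r(I_t,\theta)\Big].$$

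**Theorem 5.2.** *For the rounded greedy rule and every $M\ge1$, the minimax regret is*
$$\Theta\big(H\min\{M,\sqrt M\log m\}\big).$$
*The upper bound holds for arbitrary instances. The lower bound holds for i.i.d. arrival sequences on one fixed set system.*

In the statistical version, the learner outputs a single rate after seeing $M$ samples.

**Theorem 5.3.** *For every learner and every $M\ge 1$, there is a distribution on which some rate always has ratio at most $4$, while the learner's rate has expected ratio*
$$\Omega\big(H\min\{1,\log^2m/M\}\big).$$
*For the rounded greedy rule, $\Theta(H\log^2m)$ samples are necessary and sufficient for an expected ratio within a factor two of the best.*

Finally, tuning is hard even when the instance is known. Here we take $\mathcal P$ to be an interval with fixed rational endpoints.

**Theorem 5.4.** *Under ETH, no algorithm running in time $m^{o(\log m)}$ can distinguish instances with $\min_{\theta\in\mathcal P}r(I,\theta)\le4$ from instances with $\min_{\theta\in\mathcal P}r(I,\theta)\ge cH$. For the rounded greedy rule, a rate of minimum cost can be found in time $m^{O(\log m)}$.*

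## 6 Concluding Remarks

The policy class of [1] for set cover can be learned without assumptions on the inputs, and a good rate can save a factor of order $\log m\log n$. Competing with the best rate, however, costs as much as searching over $\Theta(\log^2m)$ bits.

Our hard instances are sensitive to very small changes in $\theta$, and we make no claim about randomly perturbed inputs. The upper bounds rely on rounding $\theta$ in the selection step. Rules that evaluate the potential exactly may be harder still to tune.

## A Related Work

**Data-driven algorithm design.** The learning framework is due to Gupta and Roughgarden [3]. That one real parameter can have large pseudo-dimension was shown for clustering in [8]. Bit extraction is a classical route to such bounds [9] and has recently been applied to hyperparameter tuning [10]. Our decoder is a version of the greedy digit expansion in a non-integer base [11]. The difficulty here is that the algorithm is fixed, so the extraction must be carried out by its own updates.

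**Computation by learning dynamics.** Online gradient descent [12] and no-regret dynamics in games [13] can simulate general computation. In our setting, weights never decrease, and the input to the computation is the algorithm's own parameter. Problems with witnesses of $\log^2m$ bits were studied in [14].

**Online set cover.** The lower bounds of [2, 15] show that the ratio $\log m\log n$ is nearly optimal for all online algorithms. They do not address tuning, where the benchmark is another member of the policy class. The columns in Section B.4 adapt the subset gadget in the lower bound of [2].

## B Proof of Theorem 4.1

Let $m=n=2^\ell$, and let $q$ be the largest power of $4$ not exceeding $\ell/100$. Put $D=q^2$ and $\Lambda=q^4$. All asymptotic estimates are uniform in $\theta\in[\theta_1,\theta_2]$. Until Section B.6 we use the weight test, so the weights do not depend on the selection rule.

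We identify an element with the family of sets containing it. An element that arrives in some $I_C$ is a *request*, and all others are *silent*. A set is *fresh* until it first appears in a request. Sets that have so far appeared in the same requests are *twins*, and they have equal weights.

Every request contains one or more fresh sets, called its *sinks*, that appear in no other request. Each sink has $\lfloor\sqrt n\rfloor$ private silent elements, its *ballast*. Sinks and ballast are needed only for part (ii).

All sequences $I_C$ begin with the same *common part*, described in Sections B.1–B.3. Each common request has exactly one sink.

### B.1 Loads and Gates

Call $V=(2,2+2^{-q}]$ the *window*. Every weight can be written as
$$w_s=\rho\,\theta^{-h(s)},\qquad \rho=(\theta/2)^\ell,$$
for an integer *height* $h(s)$. Fresh sets have height $\ell+1$. In the window, $1<\rho=1+o(1)$, and the level $x(s)=-\log w_s$ equals $h(s)+o(1)$.

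**Loads.** For an integer $K\le12q$, $\mathrm{Load}(K)$ is a request consisting of $2^K$ fresh sets, one of which is the sink. Afterwards their weights lie in $(2^{-K},\theta2^{-K}]$. In the window their height is exactly $K$, because this interval contains $\rho\theta^{-K}$ and no other number $\rho\theta^{-h}$.

**Gates.** Let $d\le4$ and $f\Lambda^5\le2^K$. The operation $\mathrm{Gate}(K;s_1,\dots,s_d;f)$ has input sets $s_1,\dots,s_d$ and works as follows.

1. Perform $\mathrm{Load}(K)$, and let $G_0$ be its sets other than the sink.
2. Fix $G_0\supset G_1\supset\dots\supset G_d$ with $|G_j|=f\Lambda^{5-j}$ for $j\ge1$.
3. For $j=1,\dots,d$, request $G_j\cup\{s_j\}$ together with a new sink.

The *outputs* are $f$ twins from $G_d$. Each output is used in at most one later request.

**Common requests are light.** Each common request will consist of at most $\sqrt m$ fresh sets and at most $2q^3$ *batches*. A batch is at most a $1/\Lambda$ fraction of a class of twins, measured at the last request that contained the batch. An augmented request has weight at most $\theta$. By induction, every common request therefore has weight at most
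$$m^{-1/2}+2q^3\theta/\Lambda=o(1) \tag{2}$$
until it arrives, and it triggers an augmentation.

**Lemma B.1.** *For every $\theta$, the outputs of a gate have level*
$$\Big(K-\sum_jx(s_j)\Big)^+\pm\big(d\log f+O(\log q)\big).$$
*If $\theta\in V$ and $K-\sum_jh(s_j)\ge q+\log f$, their height is exactly $K-\sum_jh(s_j)$.*

*Proof.* Consider the $j$th request after the load, and let $g\in G_j$. The weight of the request is between $1$ and $f\Lambda^4+2$ times $\max\{w_g,w_{s_j}\}$. So the logarithm of its multiplier is within $\log f+O(\log q)$ of $\min\{x(g),x(s_j)\}$. Up to this error, $x(g)$ becomes $(x(g)-x(s_j))^+$. The first claim follows because $z\mapsto z^+$ is 1-Lipschitz.

Under the second hypothesis, $G_j$ and the sink together weigh at most $(\Lambda^4+1)2^{-q}w_{s_j}$. The request then has weight $(1+o(1))w_{s_j}>\theta^{-h(s_j)}$, so its multiplier is exactly $\theta^{h(s_j)}$. ∎

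### B.2 The Decoder

Write $y=1/\theta$. For $t=(j-1)q+i$ with $1\le i,j\le q$, define
$$Q_t(y)=2^{q-i}(1-2y)^j=\sum_{k=0}^q\gamma_{t,k}\,y^k .$$
The coefficients are integers with $|\gamma_{t,k}|\le2^{3q}$, and $\sum_k|\gamma_{t,k}|y^k\le2^{2q}$ for $y\le1/2$. In the window, $0<1-2y<2^{-q}$, so $0<Q_{t+1}\le Q_t/2$ and $Q_1\le1/2$. Consequently,
$$Q_t-\sum_{t'>t}Q_{t'}\ge Q_D . \tag{3}$$

**Tests.** Assume for now that $\theta\in V$. A *test with vector* $v\in\{0,1\}^D$ is a request consisting of a sink and the following sets:

- $N=2^{4q}-2^{5q/2}$ *probes* of height $5q$, taken from one $\mathrm{Load}(5q)$;
- for each $\gamma_{t,k}>0$, a batch of $\gamma_{t,k}$ sets of height $5q+k+v_t$;
- for each $\gamma_{t,k}<0$, a batch of $|\gamma_{t,k}|$ sets of height $5q+k+1-v_t$.

Let $F(\theta,v)$ be $\theta^q$ times the weight of this request. Summing the weights gives
$$F(\theta,v)=2^{-4q}(\theta/2)^{\ell-4q}\,\big(N+A(y,v)\big),\qquad 0\le A(y,v)\le1+D2^{2q}<2^{5q/2}, \tag{4}$$
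and
$$F(\theta,v)=F(\theta,0)-\rho y^{4q}(1-y)\sum_tv_tQ_t(y). \tag{5}$$
These formulas extend continuously to $\theta=2$.

By (4), $F=1+o(1)$. The multiplier is therefore $\theta^q$ if $F>1$, and $\theta^{q+1}$ otherwise. The probes end at height $4q-1+b$, where the *outcome* $b$ equals $1$ if $F>1$ and $0$ otherwise.

The decoder performs $D$ tests in order. Test $t$ has outcome $b_t$ and uses the vector
$$(b_1,\dots,b_{t-1},1,0,\dots,0).$$
Although this vector depends on $\theta$, the requests do not. Batches of constant height come from gates without inputs. The other batches, of size $f\le2^{3q}$, are made from an unused probe $s$ of an earlier test with outcome $b$. By Lemma B.1:

- $\mathrm{Gate}(9q+k;s;f)$ gives height $5q+k+1-b$;
- $\mathrm{Gate}(10q+k+1;s';f)$, where $s'$ is the output of $\mathrm{Gate}(9q;s;1)$, gives height $5q+k+b$.

There are enough probes, since only $O(q^3)$ are used from each test. Each test has at most $D(q+1)+1\le2q^3$ batches, as (2) requires.

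**Lemma B.2.** *For every $u\in\{0,1\}^D$, there is $\theta_u\in V$ whose outcomes are $u_1,\dots,u_D$.*

*Proof.* Let $\varepsilon(\theta)=\rho y^{4q}(1-y)Q_D(y)$. This vanishes at $\theta=2$ and lies in $(0,2^{-4q})$ on $V$. By (4), $F(2,u)<1$, while
$$F(2+2^{-q},u)\ge(1+2^{-q-1})(1-2^{-3q/2})>1+2^{-q-2}.$$
Hence some $\theta_u\in V$ satisfies $F(\theta_u,u)=1+\varepsilon(\theta_u)/2$.

Suppose that the first $t-1$ outcomes agree with $u$, and let $v$ be the vector of test $t$. If $u_t=1$, then $v\le u$ coordinatewise, and (5) gives $F(\theta_u,v)>1$. If $u_t=0$, then (3) and (5) give $F(\theta_u,v)\le F(\theta_u,u)-\varepsilon(\theta_u)<1$. In both cases $b_t=u_t$. ∎

**Amplification.** Two twins of height $4q+z$, fed to $\mathrm{Gate}(12q;\cdot,\cdot;2)$, produce two twins of height $4q-2z$. Start from two probes of test $t$, for which $z=b_t-1$, and apply this gate $\log q+1$ times. This number is odd, and all heights stay at least $3q$, so Lemma B.1 applies exactly. The final height is $4q$ if $b_t=1$ and $6q$ if $b_t=0$.

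Now let $\theta\in[\theta_1,\theta_2]$ be arbitrary. Let $X_t$ be the common level of these two final twins, and define
$$\beta_t(\theta)=1\iff X_t\le5q .$$
This map does not depend on the circuit, and $\beta(\theta_u)=u$.

### B.3 The Circuit

Rewrite the circuit so that it consists of binary AND and OR gates over literals, with fan-out at most two. This increases its size by a constant factor, apart from the $2D$ literals. For small enough $c$, the size is at most $2^{q/32}$.

A *wire* consists of four twin outputs of a gate, two for each use. It is *high* if its level is at least $0.99q$, and *low* if its level is at most $0.01q$. By Lemma B.1, we can compute each of the following expressions with error $o(q)$:

| Wire | Level |
|---|---|
| negative literal $t$ | $(q-(6q-X_t)^+)^+$ |
| positive literal $t$ | $(q-(6q-(10q-X_t)^+)^+)^+$ |
| AND of levels $x,x'$ | $(q-(7q/2-2x-2x')^+)^+$ |
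| OR of levels $x,x'$ | $(q-(3q/2-2x-2x')^+)^+$ |

Every wire has level at most $1.01q$. Induction over the circuit gives two facts:

- For every $\theta$, a wire whose Boolean value on $\beta(\theta)$ is $0$ is low.
- For $\theta=\theta_u$, a wire whose Boolean value on $u$ is $1$ is high.

Let $B=2^{q/16}$. For each circuit output $C$, with level $x$, two more gates compute $(q-(q-x)^+)^+$. The second has $B$ outputs, called *switches*, and the total error is $q/16+o(q)$. Thus:

- In the *accepting case*, where $\theta=\theta_u$ and $C(u)=1$, the switches have level at least $0.9q$.
- In the *rejecting case*, where $C(\beta(\theta))=0$, they have level at most $0.08q$.

The common part ends with one $\mathrm{Load}(q/2)$. It has $Z=O(2^{q/32}+q^5)$ requests in all, so $Z\log n=o(B)$.

### B.4 The Blocks

Each switch has its own *block*. From the final load, give the block one set $\sigma$, its *star*, and a family $P_1$ of $2^{q/4}$ further sets. Different blocks receive disjoint sets, of which the load has enough.

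Fix a power of two $\kappa\ge20\theta_2$, and let $J=\lfloor q/(8\log\kappa)\rfloor$. Choose
$$P_1\supset\dots\supset P_{J+1},\qquad |P_{j+1}|=|P_j|/\kappa ,$$
so that $|P_{J+1}|\ge2^{q/8}$. The block's requests, in order, are:

- $R_0$, consisting of the switch, the star and one sink;
- $R_j$ for $1\le j\le J$, consisting of the star, $P_j$ and $q$ sinks.

Split the *layer* $P_j\setminus P_{j+1}$ into $q$ equal parts, and add one sink of $R_j$ to each part. Call the resulting families *columns*. For every choice of $3q/4$ columns of the layer, create a silent element, called a *guard*, that lies in exactly the sets of those columns. All guards of the layer are covered if and only if at least $q/4+1$ of its columns contain a selected set.

The sequence $I_C$ consists of the common part followed by the $B$ blocks of $C$.

**Size.** The construction uses at most $2^{13q}\le\sqrt m$ sets, and at most $2^{2q}\le n^{1/50}$ requests and guards. Including ballast, it has fewer than $n$ elements. Pad it to $m$ sets and $n$ elements, putting the extra elements in a set that is never requested. All of this takes polynomial time.

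The initial potential is at most $n\cdot n^{2/\sqrt m}\le2n$. Under any valid rule, it follows that
$$\text{every element of weight at least }2/3\text{ is covered.} \tag{6}$$

Until a block starts, all its requests and guards weigh $o(1)$. Every request in a block contains the star, which weighs more than $2^{-q/2}$. So multipliers in a block are at most $\theta2^{q/2}$, and its sinks never weigh more than $2^{q/2}/m$.

**Accepting case.** The star has height $q/2$ and carries a $1-o(1)$ fraction of the weight of $R_0$. The multiplier is exactly $\theta^{q/2}$, and the star reaches weight $\rho>1$. The requests $R_1,\dots,R_J$ trigger no augmentation.

**Rejecting case.** The multiplier of $R_0$ is at most $\theta2^{0.08q}\le2^{q/10}$, so $R_1$ still weighs $o(1)$ on arrival. While $R_j$ is served, the star weighs at most $2^{q/10}$ times as much as a member of $P_j$. Since $|P_j|\ge2^{q/8}$, the star's weight stays $o(1)$.

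After $R_j$ is augmented, its weight is in $(1,\theta]$. Its layer therefore weighs at least $0.9$, and each guard of that layer weighs more than $2/3$. All later requests and guards of the block weigh at most $\theta/\kappa+o(1)<1/10$. By induction, every $R_j$ is augmented. By (6), at least $q/4+1$ sets are selected from the columns of each layer.

### B.5 Proof of Part (i)

The requests $R_0$ of different blocks share no set, and the star covers its whole block. Hence $B\le\mathsf{OPT}\le B+Z$.

In the accepting case, the cost is at most $2\theta Z\log n+3B\le4B$. In the rejecting case, it is at least $BJ(q/4+1)=\Omega(BH)$. This proves part (i).

### B.6 Proof of Part (ii)

First, $\mathsf{OPT}$ is the same for all outputs. Any set covering a block's request $R_J$ can be exchanged for the star, which lies in every request containing that set. So some optimal cover contains all $B$ stars. These cover exactly the block requests and the final load, and the remaining requests do not depend on $C$.

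**Lemma B.3.** *For every $\theta$, the rounded greedy rule serves each common request by selecting only its sink. In the rejecting case, it serves $R_0$ by its sink and each later $R_j$ by exactly $q/4+1$ of its sinks.*

*Proof.* We use induction over arrivals. Let $R$ be the current request. The uncovered elements sharing a set with $R$ are:

- $R$ itself and the ballast of its sinks;
- the guards of the current layer, if there is one;
- other requests and guards, which we call *bystanders*.

By (2) and Section B.4, the bystanders weigh at most $1/10$ after the augmentation. Their terms in $\Phi$ therefore total at most $n^{1/50}n^{1/5}\le n^{1/4}$.

Suppose that $R$ has an unselected sink, and let $s$ be a set of $R$ that is not a sink. If $s$ lies in a column of the current layer whose sink is unselected, compare $s$ with that sink. Otherwise $s$ covers no uncovered guard of the current layer, and we compare it with any unselected sink. In both cases, the sink covers every uncovered element that $s$ covers, apart from bystanders. It also covers ballast worth at least $(1-o(1))\sqrt n$. So the rule selects a sink.

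Inequality (1) implies validity, as shown in Appendix C. By (6), it cannot hold until $R$ and the current guards are covered. This takes one sink, or $q/4+1$ sinks if there is a current layer.

At that moment the right side of (1) is at least $(1-o(1))\sqrt n$. On the left, bystanders contribute $O(n^{1/4})$. The ballast of unselected sinks contributes $O(q\sqrt n\,2^{q/2}\log n/m)=o(1)$. So the rule stops, having selected fewer than $T$ sets. ∎

In the accepting case, the rule serves $R_0$ by first selecting the star. Indeed, the star covers $R_1$, whose term exceeds $n^2$, whereas the other two sets cover only $R_0$ and ballast. The only remaining increase is that of the ballast, which is $o(1)$, so the rule stops.

In all of these runs, each request arrives either uncovered with weight below one, or covered with weight above one. The two tests therefore agree on every request. For arbitrary $\theta$ and either test, the common part costs $Z$, and each $R_0$ arrives uncovered and costs at least one. Part (ii) follows with
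$$r_0=\frac{Z+B}{\mathsf{OPT}},\qquad r_1=\frac{Z+B+BJ(q/4+1)}{\mathsf{OPT}} .\qquad∎$$

## C Proof of Lemma 2.1

**Validity.** This is the argument of [2], with some slack. Set weights never exceed $\theta$, so all exponents are at most $E=\lceil2+\log_{\theta_1}m\rceil$. Replacing $\theta$ by $\bar\theta$ thus changes weights and their increments by factors $1+O(\log m/m)$.

An uncovered element weighs less than $1$ before an augmentation and less than $1+\theta$ afterwards. Hence $\bar p_j=(1+o(1))p_j$ and $\bar\Delta_j=(1+o(1))\Delta_j$. Inequality (1) therefore implies validity.

To see that (1) can be satisfied, draw $T$ sets independently from $\mathcal S_i$, with probabilities proportional to their rounded weight increments. The true increments sum to less than $\theta$. Let $\delta_j$ be the weight increase of element $j$, and put $z_j=2\delta_j\ln n$. Since $1/\ln2>1.4$, the probability $\pi_j$ of missing $j$ satisfies
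$$\pi_j\le\exp\big(-(1-o(1))T\delta_j/\theta\big)\le e^{-1.4z_j}.$$
Using $\Delta_j=p_j(e^{z_j}-1)$, we obtain
$$(1-\pi_j)p_j\ge\pi_jp_j(e^{1.4z_j}-1)\ge1.4\,\pi_j\Delta_j .$$
So (1) holds in expectation. Conditional expectations find a suitable family in polynomial time, using only the exponents and $\bar\theta$.

**Number of behaviors.** The run depends on $\theta$ only through $\bar\theta$ and the comparisons of $\theta^kw_i$ with $1$. Each comparison asks for the sign of a polynomial
$$\sum_{e=0}^Ec_e\theta^e-m\theta,\qquad c_e\in\mathbb Z_{\ge0},\quad\sum_ec_e\le m/2 .$$
These polynomials are nonzero, since they are negative at $\theta=1$. There are at most $(m+1)^{E+1}$ of them, each with at most $E$ roots.

Cut $[\theta_1,\theta_2]$ at all these roots and at the multiples of $1/m$. This gives $m^{O(\log m)}$ points and intervals, which we call *cells*. By induction over the steps of the algorithm, exponents and selections are constant on each cell. ∎

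## D Proofs for Section 5

Let $\Gamma^*$ contain one rate from each cell that meets $\mathcal P$, chosen inside $\mathcal P$. Then $\ln|\Gamma^*|=O(\log^2m)$.

We use the guarantee of Hedge [16]. For $K$ experts with losses in $[0,1]$ and any $\eta\in(0,1)$, its expected loss is at most
$$\frac{L^*\ln(1/\eta)+\ln K}{1-\eta},$$
where $L^*$ is the loss of the best expert. With $\eta$ tuned, its regret over $M$ rounds is $O(\sqrt{M\ln K})$.

### D.1 Proof of Corollary 5.1

Apply Theorem 4.1 to the circuit that accepts only $u$. On the resulting instance, $\theta_u$ has ratio at most $4$, and every $\theta$ with $\beta(\theta)\ne u$ has ratio at least $cH$. So $\beta(\Gamma)=\{0,1\}^D$, and $|\Gamma|\ge2^D$. For the upper bound, take $\Gamma^*$. ∎

### D.2 Proof of Theorem 5.2

Losses are $O(H)$, so the regret is always $O(HM)$. Hedge on $\Gamma^*$ has regret $O(H\sqrt M\log m)$.

The lower bound uses random labels, as in [17]. Take the circuit whose outputs are the $2D$ literals, and draw a uniformly random output in each round. Every rate falsifies one literal of each pair. By Theorem 4.1(ii), the learner's expected loss per round is at least $(r_0+r_1)/2$.

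Let $Y_i$ be the number of draws of the $i$th positive literal minus the number of draws of its negation. Choose $u$ according to the signs of the $Y_i$. The total loss of $\theta_u$ is exactly
$$M\,\frac{r_0+r_1}2-\frac{r_1-r_0}2\sum_{i=1}^D|Y_i| .$$
With $\mu=M/D$, we have $\mathbb EY_i^2=\mu$ and $\mathbb EY_i^4\le\mu+3\mu^2$. Hölder's inequality gives
$$\mathbb E|Y_i|\ge\frac{\mu}{\sqrt{1+3\mu}}\ge\frac12\min\{\mu,\sqrt\mu\}.$$
The regret is therefore at least $\frac14(r_1-r_0)\min\{M,\sqrt{DM}\}$. ∎

### D.3 Proof of Theorem 5.3

Use the $2D$ literals and one tautology as outputs. Choose $u$ uniformly at random, and put $\lambda=\min\{1,D/(2M)\}$. With probability $\lambda$, the distribution picks a uniform index $i$ and presents the literal of index $i$ that is true under $u$. Otherwise it presents the tautology. The rate $\theta_u$ always has ratio at most $4$.

The samples reveal at most $D/2$ indices in expectation. So with probability at least $\lambda/2$, a new instance is a literal of an unseen index. The corresponding bit of $u$ is independent of the learner's rate $\hat\theta$, so $\beta(\hat\theta)$ falsifies the literal with probability $1/2$. The expected ratio is at least $\lambda cH/4$ on average over $u$, and hence for some $u$. For it to be at most $8$, we need $M=\Omega(HD)$.

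For the upper bound, run Hedge on $\Gamma^*$ with $\eta=1/2$, and output the rate of a uniformly random round. If $r^*$ is the best expected ratio, the output has expected ratio at most
$$(2\ln2)\,r^*+O(H\log^2m/M).$$
Since $r^*\ge1$, this is at most $2r^*$ for some $M=O(H\log^2m)$. ∎

### D.4 Proof of Theorem 5.4

ETH implies that 3-SAT on $\nu$ variables cannot be decided in time $2^{o(\nu)}$. Given such a formula, choose a power of two $m=2^{\Theta(\sqrt\nu)}$ with $D\ge\nu$. The formula is a circuit of size $O(\nu^3)\le m^c$, so Theorem 4.1 converts it into an instance in time $2^{O(\sqrt\nu)}$.

If the formula is satisfiable, some $\theta_u$ has ratio at most $4$. Otherwise every rate has ratio at least $cH$. Distinguishing these cases in time $m^{o(\log m)}$ would decide 3-SAT in time $2^{o(\nu)}$.

For the upper bound, enumerate the polynomials of Appendix C. Isolating real roots and evaluating signs at them takes time polynomial in the number, degree and bit length of the polynomials [18]. We can therefore list the cells, run the algorithm once on each, and return a cheapest one, all in time $m^{O(\log m)}$. ∎
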